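# A √n Barrier for Sign-Symmetric Shrinkage Priors in Bayesian Vector Autoregressive Models, and a Low-Rank Correction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Large Bayesian vector autoregressions are often fitted with priors that shrink each coefficient separately. We study their spectral-norm consistency in a stable Gaussian model with fixed lag and spectral density bounded above and below. The dimension p tends to infinity with p = o(n), and the unknown error covariance has a flat prior, independent of the coefficients.

For every coefficient prior invariant under sign changes of the entries, we prove a trade-off at an explicit parameter value. Posterior draws that recover a fraction ρ of the signal incur a forecast loss of at least about ρ + ρ² times that of least squares. The value 2, at ρ = 1, is that of the flat prior. It follows that standard horseshoe and spike-and-slab posteriors are inconsistent once p is of order √n, although least squares remains consistent.

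We then show that *any* proper prior can be corrected by adding a random low-rank matrix that is zero with probability 1 − e^{−p}. The corrected posterior contracts at the minimax rate √(p/n), with no condition on the original prior. When p = o(n/log² n), a corrected spike-and-slab posterior also adapts, up to logarithmic factors, to sparse plus low-rank structure.

**KEYWORDS:** Horseshoe prior; Posterior consistency; Spectral norm; Spike-and-slab prior; Vector autoregressive models

## 1. Introduction

Vector autoregressive (VAR) models with a hundred or more series are now routine in macroeconomics, and their forecasting success rests on shrinkage (Bańbura, Giannone, and Reichlin 2010). Many current priors let the data decide how much to shrink each coefficient. Examples are spike-and-slab priors (Korobilis 2013) and global-local priors (Carvalho, Polson, and Scott 2010; Huber and Feldkircher 2019). Whether economic data are sparse enough to justify them is disputed (Cross, Hou, and Poon 2020; Giannone, Lenza, and Primiceri 2021). It therefore matters how these priors behave when sparsity fails.

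Ghosh, Khare, and Michailidis (2019) studied posterior consistency for large VAR models without sparsity. They used the spectral norm, in which about p² coefficients can be estimated as soon as p = o(n). Their priors are matrix normal distributions and scale mixtures of them, so all equations share the same shrinkage scales.

Theory for selection priors assumes that the truth is sparse. See Castillo, Schmidt-Hieber, and van der Vaart (2015) for regression and Ghosh, Khare, and Michailidis (2021) for a pseudo-likelihood treatment of VAR models. Ning, Jeong, and Ghosal (2020) allow an unknown error covariance in multivariate regression, but their rate includes a term of order p² log n/n for estimating it.

The usual prior-mass and testing argument has the same limitation, since it charges for all p² parameters. Hoffmann, Rousseau, and Schmidt-Hieber (2015) explained why this argument can fail for losses that do not match the likelihood, and obtained optimal rates from specially constructed priors. Gao and Zhou (2015) obtained spectral-norm rates for a purpose-built prior in sparse principal component analysis.

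This article asks whether one posterior can be consistent without sparsity and still profit from shrinkage. There are three main results.

1. **A barrier.** For p of order √n or larger, no sign-symmetric prior can do both at every parameter value (Theorem 1). The class includes all centered normal scale mixtures with entry-specific scales, however those scales depend on each other.
2. **A correction for arbitrary priors.** An explicit change of size at most e^{−p} in total variation gives any prior the minimax spectral-norm rate (Theorem 2). The proof uses neither tests nor prior mass near the truth.
3. **Retention of shrinkage.** The corrected prior keeps the gains from sparsity, with no p² term for the unknown covariance (Theorem 3).

The first result is related in spirit to the limitations of sparse estimators found by Leeb and Pötscher (2008) and of separable rules found by Cai (2008). Sparse plus low-rank VAR models are due to Basu, Li, and Michailidis (2019). Here the low-rank term belongs to the prior, and Theorem 2 assumes no such structure in the truth.

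Section 2 describes the model, Section 3 treats consistency, and Section 4 treats forecast accuracy. Section 5 discusses limitations. Proofs are in the appendices.

### 1.1. Notation

We write ‖·‖, ‖·‖_F and ‖·‖_* for the spectral, Frobenius and nuclear norms, and ⟨A, B⟩ = tr(A′B). A standard Gaussian matrix has independent N(0, 1) entries. Positive constants c and C may change between occurrences. Unless stated otherwise, they depend only on the lag d and the constant K below.

## 2. Model Formulation

Consider the p-dimensional model of fixed lag d,

$$X^t=\sum_{i=1}^d A_iX^{t-i}+\varepsilon^t,\qquad \varepsilon^t\overset{\rm iid}{\sim}\mathcal N_p(0,\Sigma).$$

The data 𝒴 consist of n + d consecutive observations. In regression form, Y = XΦ + E, where X is n × dp and Φ′ = [A₁ … A_d]. The number of coefficients is N = dp².

We condition on the first d observations. The matrix Φ has a proper prior Π = Π_n, and independently π(Σ) ∝ 1. Let Φ̂ be the least-squares estimator and S = (Y − XΦ̂)′(Y − XΦ̂). Integrating out Σ gives Π(dΦ | 𝒴) ∝ e^{ℓ(Φ)}Π(dΦ), where m = n − p − 1 and

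$$\ell(\Phi)=-\frac m2\log\det(I+M'M),\qquad M=M(\Phi)=(X'X)^{1/2}(\Phi-\hat\Phi)S^{-1/2}.\tag{1}$$

The true values Φ₀ and Σ₀ may depend on n. All limits of posterior probabilities are in probability under the true model.

**Definition 1.** The posterior is *consistent* if Π(‖Φ − Φ₀‖ > ε | 𝒴) → 0 for every ε > 0.

### 2.1. Stability and Dimension

Let $\mathcal A(z)=I-\sum_iA_iz^i$, evaluated at the true coefficients.

**Assumption A1.** det 𝒜(z) ≠ 0 for |z| ≤ 1, and the process is stationary.

**Assumption A2.** For a fixed K, the eigenvalues of Σ₀ and the singular values of 𝒜(z), |z| = 1, lie in [1/K, K].

**Assumption A3.** p → ∞ and p = o(n).

Let Γ be the covariance matrix of a row of X. Its eigenvalues lie between the extreme eigenvalues of $\mathcal A(z)^{-1}\Sigma_0\mathcal A(z)^{-*}$ on the unit circle (Basu and Michailidis 2015, Proposition 2.3), and hence in [K⁻³, K³].

### 2.2. Forecast Loss

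Define

$$h=h(\Phi)=\sqrt n\,\Gamma^{1/2}(\Phi-\Phi_0)\Sigma_0^{-1/2},\qquad \mathcal R(\Phi)=\|h\|_F^2/N.$$

Thus 𝓡 is the excess standardized one-step mean squared forecast error, in units of N/n. Least squares has 𝓡(Φ̂) → 1 (see the proof of Lemma A.2). For a draw from the flat-prior posterior, the posterior spread adds a second unit and 𝓡 → 2.

## 3. Bayesian Estimation and Posterior Consistency

### 3.1. Sign-Symmetric Shrinkage Priors

**Assumption B1.** Π is unchanged when the signs of any fixed set of entries of Φ are reversed.

**Assumption B2.** For every b > 0 and all large n,

$$\Pi\big(n\|\Phi\|_F^2\le bN\big)\ \ge\ e^{-bN}\int e^{-bn\|\Phi\|_F^2}\,\Pi(d\Phi).$$

Assumption B1 places no restriction on the magnitudes of the entries. It allows lag decay, grouping and any hierarchy of scales. Assumption B2 says that the prior is able to shrink below the noise level. Both hold in the following cases.

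*Case 1: Global-local priors.* Let Φ_ij = τξ_ij, where the ξ_ij are iid from a fixed symmetric law and τ is independent of them. Suppose that log P(τ ≤ c/√n) = o(p²) for every c > 0. This covers:

- a half-Cauchy τ when p² ≫ log n;
- an inverse-gamma τ² when p² ≫ n;
- a deterministic τ = o(n^{−1/2}).

To verify B2, choose x with P(|ξ_ij| ≤ x) ≥ e^{−b/2}, and require all |ξ_ij| ≤ x and τx ≤ √(b/n). The horseshoe, the Bayesian lasso and the normal prior with learned tightness have this form.

*Case 2: Spike-and-slab priors.* Let the entries be iid. Each is zero with probability 1 − w_n, bounded away from 0, and is otherwise drawn from a fixed bounded symmetric density. The left side of B2 is at least (1 − w_n)^N, and the integral is at most (1 − w_n)^N{1 + O(n^{−1/2})}^N.

*Case 3: Model averaging.* Let Π be any sign-symmetric mixture that gives weight e^{−o(p²)} to Φ = O or to a prior in Case 1. The other components may be diffuse.

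### 3.2. The Barrier

Measure the fraction of the signal recovered by

$$\rho(\Phi)=\big(1-\|\Phi-\Phi_0\|/\|\Phi_0\|\big)_+ .$$

**Theorem 1 (Barrier for sign-symmetric priors).** *Let A3 hold and fix η ∈ (0, 1/2). There is a sequence of true models satisfying A1 and A2, with K = 2 and Σ₀ = I, such that for large n*

$$\|\Phi_0\|\ge c(\eta,d)\min(1,p/\sqrt n),\qquad \operatorname{rank}\Phi_0=O(1+p^2/n),\qquad \mathcal R(O)\le\eta,$$

*and such that the following hold.*

*(a) For every sequence of priors satisfying B1,*

$$\Pi\big(\mathcal R<\rho+\rho^2-\eta\mid\mathcal Y\big)\to0 .$$

*(b) For every sequence of priors satisfying B1 and B2,*

$$\Pi\big(\|\Phi-\Phi_0\|<(1-2\eta)\|\Phi_0\|\mid\mathcal Y\big)\to0 .$$

The proof is in Appendix B. The true model divides the series into sectors whose averages influence one another. Each coefficient is smaller than its standard error, but the coefficients add up coherently.

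Suppose liminf p²/n > 0. By (b), every prior in Cases 1–3 is inconsistent. By (a), a sign-symmetric prior that is consistent at this truth has 𝓡 ≥ 2 − 2η with posterior probability tending to one. Its draws forecast essentially no better than those from the flat prior, although the zero matrix has loss at most η.

When p = o(√n), part (b) still gives an error of order at least p/√n. This exceeds the least-squares rate by a factor of √p.

**Remark.** The curve ρ + ρ² is that of ridge shrinkage. If y ∼ N(θ₀, I) and the prior variance is ρ/(1 − ρ), a posterior draw is ρy + √ρ Z with Z standard normal. It retains a fraction ρ of θ₀, and its mean squared error per coordinate tends to ρ + ρ² as θ₀ → 0.

**Remark.** The threshold √n is sharp up to a logarithm. Suppose that A1–A3 hold, p² log n = o(n), and Π(‖Φ − Φ₀‖_F ≤ n^{−1/2}) ≥ n^{−CN}. By (1) and Lemma A.1, ∫e^ℓ dΠ ≥ n^{−C′N}, while ℓ ≤ −(m/2) log(1 + cε²) when ‖Φ − Φ₀‖ > ε. The posterior is therefore consistent.

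### 3.3. A Low-Rank Correction of an Arbitrary Prior

Theorem 1 shows that a remedy must introduce dependence among the signs. Very little is needed.

**Definition 2.** Given a prior Π, the *corrected prior* Π^♯ is the law of

$$\Phi=B+\sum_{i=1}^{R}J_i,\qquad J_i=\sqrt{p/n}\;T_iu_iv_i',$$

where all of the following are independent:

- B ∼ Π;
- P(R = r) = (1 − e^{−p})e^{−pr} for r = 0, 1, …;
- u_i and v_i are uniform on the unit spheres of ℝ^{dp} and ℝ^p;
- T_i has density (1 + x)^{−2} on (0, ∞).

The total variation distance between Π and Π^♯ is at most e^{−p}. The construction does not involve K or the data.

**Theorem 2 (Posterior consistency for the corrected prior).** *Let Π be any proper prior.*

*(a) Let n ≥ 8(d + 4)p and κ ≥ 2. For every dataset in which the eigenvalues of X′X/n and S/n lie in [1/κ, κ],*

$$\int\big(1+\|M(\Phi)\|^2\big)^{n/8}\,\Pi^\sharp(d\Phi\mid\mathcal Y)\le\kappa^{C_dp},$$

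*where C_d depends only on d.*

*(b) Under A1–A3, for large n and with probability at least 1 − 2e^{−p},*

$$\Pi^\sharp\big(\|\Phi-\Phi_0\|>C\sqrt{p/n}\mid\mathcal Y\big)\le e^{-p},$$

*and the posterior mean is within C√(p/n) of Φ₀. The constant does not depend on Π.*

The proof is in Appendix C.1. Wherever ‖M‖ is large, one more rank-one term raises the likelihood by more than it costs in prior probability. This is a posterior analogue of the singular value thresholding produced by a rank penalty (Bunea, She, and Wegkamp 2011). Comparing poor parameter values with improved ones is also the device in Theorem 4.1 of Hoffmann, Rousseau, and Schmidt-Hieber (2015).

Part (a) requires neither stationarity nor a correct model, and the conditioning of the data enters the exponent only through log κ.

**Remark.** The rate in (b) is minimax for K > 1. Take A₁ = αe₁u′, with u ranging over e^{cp} separated unit vectors orthogonal to e₁, and set the other lags to zero. Each model has Kullback–Leibler divergence at most (n + d)α²/2 from white noise. Fano's inequality then applies with α a small multiple of √(p/n).

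## 4. Performance Evaluation

We now show that the correction preserves the benefits of shrinkage.

**Theorem 3 (Forecast accuracy of the corrected prior).** *Let A1–A3 hold.*

*(a) Suppose there are matrices L_n, with ‖L_n‖ ≤ n and rank o(p/log n), such that*

$$\log\Pi\big(n\|\Phi+L_n-\Phi_0\|_F^2\le bN\big)=o(N)\quad\text{for every }b>0.$$

*Then Π^♯(𝓡 ≥ δ | 𝒴) → 0 for every δ > 0.*

*(b) Suppose p = o(n/log² n). Let Π choose s ∈ {0, …, N} with probability proportional to e^{−s}, then a uniformly random support of size s, and independent N(0, 1) values on it. Suppose Φ₀ = B₀ + L₀, where B₀ has s₀ nonzero entries, each at most K in absolute value, and L₀ has rank r₀. Then*

$$\Pi^\sharp\Big(\|\Phi-\Phi_0\|_F^2>C\,\frac{(1+s_0+pr_0)\log^2n}{n}\ \Big|\ \mathcal Y\Big)\to0 .$$

The proof is in Appendix C.2. In (b), the prior does not use s₀ or r₀, and no incoherence between B₀ and L₀ is assumed.

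As an illustration, take the horseshoe with a half-Cauchy global scale, the truth of Theorem 1, and log n ≪ p ≪ n/log n. The original posterior concentrates on ρ ≤ 2η. The corrected posterior has ρ → 1 by Theorem 2, and 𝓡 → 0 by Theorem 3(a) with L_n = Φ₀. No sign-symmetric prior achieves both.

## 5. Discussion

For p between √n and n, adaptive shrinkage of individual coefficients can erase dynamics that least squares estimates consistently. Richer hierarchies for the scales do not prevent this, and neither does averaging with a diffuse prior. A low-rank component of exponentially small prior probability does.

The results have several limits. Theorem 1 concerns priors on Φ that are independent of Σ, so it does not cover the Σ-scaled priors of Ghosh, Khare, and Michailidis (2019). Its constant c(η, d) is small and has not been optimized. The factor log² n in Theorem 3(b) may be improvable. We make no claim about the cost of sampling from the corrected posterior.

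## Appendix A. High-Dimensional Results for VAR Models

Assumptions A1–A3 hold throughout this appendix.

**Lemma A.1.** *Let p ≤ x = o(n). For large n, with probability at least 1 − 2e^{−x}, each of*

$$X'X/n-\Gamma,\quad X'E/n,\quad E'E/n-\Sigma_0,\quad \hat\Phi-\Phi_0,\quad S/n-\Sigma_0$$

*has spectral norm at most C√(x/n).*

*Proof.* This is standard (Basu and Michailidis 2015, Proposition 2.4). The rows of [X, E] form a stationary Gaussian process with bounded spectral density. For a unit vector v, the Gaussian vector [X, E]v therefore has covariance of norm at most C. Bernstein's inequality shows that its squared length deviates from its mean by more than nu with probability at most 2exp{−cn min(u, u²)}. A union bound over a 1/4-net of size 9^{(d+1)p} gives the first three bounds. The last two follow from Φ̂ − Φ₀ = (X′X)⁻¹X′E and S = E′E − E′X(X′X)⁻¹X′E. ∎

**Lemma A.2.** *On an extended probability space there are a dp × p standard Gaussian matrix Z and numbers γ_n → 0 such that, with probability tending to one, all Φ satisfy*

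$$-\gamma_n(N+\|h\|_F^2)\le\ell(\Phi)+\tfrac12\|h-Z\|_F^2\le(\gamma_n+C\|\Phi-\Phi_0\|^2)(N+\|h\|_F^2).$$

*Proof.* We complete the score martingale so that its quadratic variation is deterministic, a classical device (see Bolthausen 1982). Let x_t and e_t be the rows of XΓ^{−1/2} and EΣ₀^{−1/2}, written as columns in time order. Put ζ = (p/n)^{1/4} and

$$w_t=\frac{x_t}{\sqrt{n(1+\zeta)}}\,\mathbf 1\Big\{\sum_{s\le t}x_sx_s'\preceq n(1+\zeta)I\Big\},\qquad Q=I-\sum_tw_tw_t'\succeq0 .$$

Let $Z=\sum_tw_te_t'+Q^{1/2}\tilde Z$, where Z̃ is standard Gaussian and independent of the data. The w_t are predictable. For a fixed matrix T, the process

$$\exp\Big(i\sum_{s\le t}w_s'Te_s+\tfrac12\sum_{s\le t}\|T'w_s\|^2\Big)$$

is thus a bounded martingale with mean one. Integrating over Z̃ first gives E e^{i⟨T,Z⟩} = exp(−‖T‖²_F/2), so Z is standard Gaussian.

By Lemma A.1, with probability tending to one all the indicators equal one and ‖Q‖ ≤ 2ζ. Also ‖Z‖²_F and ‖Z̃‖²_F are at most 2N. Since

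$$\hat h:=h(\hat\Phi)=\Big(n^{-1}\sum_tx_tx_t'\Big)^{-1}n^{-1/2}\sum_tx_te_t',$$

we obtain ‖ĥ − Z‖_F ≤ C√(ζN).

Lemma A.1 also gives, uniformly in Φ,

$$m\|M\|_F^2=(1+o(1))\|h-\hat h\|_F^2,\qquad \|M\|^2\le C(\|\Phi-\Phi_0\|^2+p/n).$$

Apply x − x²/2 ≤ log(1 + x) ≤ x to the eigenvalues of M′M in (1). ∎

**Lemma A.3.** *There is c₁ > 0 with the following property. Fix δ ∈ (0, 1) and put β = δ²/400. For any sequence of priors with Π(𝓡 ≤ β) > 0, with probability tending to one,*

$$\Pi\big(\|\Phi-\Phi_0\|\le c_1\delta,\ \mathcal R\ge\delta\mid\mathcal Y\big)\le\frac{e^{-5\beta N}}{\Pi(\mathcal R\le\beta)}\int_{\mathcal R\ge\delta}e^{-\delta\|h\|_F^2/50}\,d\Pi .$$

*Proof.* Choose c₁ so that both error coefficients in Lemma A.2 are eventually at most β when ‖Φ − Φ₀‖ ≤ c₁δ. Multiply the numerator and denominator of the posterior by exp(‖Z‖²_F/2).

Put λ = δ/4 and Ω = {‖Z‖²_F ≤ (1 + λ)N}, so that P(Ω) → 1. For ‖h‖²_F ≥ δN, a change of measure and Chernoff's bound give

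$$
\begin{aligned}
\mathbb E\big[e^{\langle h,Z\rangle-\|h\|_F^2/2};\Omega\big]
&=P\big(\|Z+h\|_F^2\le(1+\lambda)N\big)\\
&\le e^{\lambda(1+\lambda)N/2}(1+\lambda)^{-N/2}e^{-\lambda\|h\|_F^2/(2+2\lambda)}
\le e^{-\delta\|h\|_F^2/20}.
\end{aligned}
$$

By Markov's inequality with factor e^{βN}, with probability tending to one the numerator is at most

$$\int_{\mathcal R\ge\delta}e^{2\beta N+(\beta-\delta/20)\|h\|_F^2}\,d\Pi\le e^{-8\beta N}\int_{\mathcal R\ge\delta}e^{-\delta\|h\|_F^2/50}\,d\Pi .$$

Let h̄ be the prior mean of h given 𝓡 ≤ β. By Jensen's inequality, the denominator is at least Π(𝓡 ≤ β)exp(⟨h̄, Z⟩ − 2βN). Finally, ⟨h̄, Z⟩ = O_P(√N). ∎

## Appendix B. Proof of Theorem 1

### B.1. The Gaussian Sequence Model

In this subsection ‖·‖ is the Euclidean norm on ℝ^N.

**Lemma B.1.** *There is an absolute constant c₀ ∈ (0, 1/2) with the following property. Fix τ ∈ [0, 1], ξ ∈ (0, 1) and 0 < a ≤ c₀ξ. Let θ₁ ∈ {−a, a}^N and y = θ₁ + Z, with Z standard Gaussian. Let μ be a nonrandom, nonzero, finite, sign-symmetric measure on {‖θ‖² ≤ (τ + τ²)N}. Write μ_y for the probability measure proportional to e^{⟨θ,y⟩}μ(dθ). Then, with probability tending to one uniformly in μ and θ₁,*

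$$\mu_y\big(\langle\theta,\theta_1\rangle\ge(\tau+\xi)a^2N\big)\le e^{-\xi^2a^2N/4}.$$

*Proof.* Let F(y) = log∫e^{⟨θ,y⟩}μ(dθ). This function is convex, even in each coordinate, and √(2N)-Lipschitz. Put f(v) = E F(√v Z)/N.

*Step 1: The effect of increasing the noise.* This step is a Cramér–Rao type argument. Let w = E tr∇²F(√v Z)/N ≥ 0. Gaussian integration by parts gives

$$f'(v)=w/2,\qquad \mathbb E\langle\nabla F(\sqrt vZ),Z\rangle=\sqrt v\,wN .$$

By Cauchy–Schwarz, E‖∇F(√v Z)‖² ≥ vw²N. On the other hand,

$$\operatorname{tr}\nabla^2F(y)+\|\nabla F(y)\|^2=\int\|\theta\|^2d\mu_y\le(\tau+\tau^2)N .$$

Hence w + vw² ≤ τ + τ², and

$$f'(v)\le\tau/2\qquad(v\ge1).\tag{2}$$

*Step 2: A weak signal acts like extra noise.* Let 0 < α ≤ 1 and s ∈ {−1, 1}^N. By evenness, F(Z + αs) has the law of F(V), where the V_i are iid from ½N(α, 1) + ½N(−α, 1).

Put q = α²/(1 + α²). A Gaussian integral (Mehler's formula) shows that the χ² divergence of this mixture from N(0, 1 + α²) is

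$$(1-q^2)^{-1/2}\exp\Big(-\frac{q^2}{1-q^2}\Big)\cosh\Big(\frac q{1-q^2}\Big)-1=O(q^4).$$

Talagrand's (1996) inequality states that the squared 2-Wasserstein distance of a law from N(0, v) is at most 2v times its Kullback–Leibler divergence from N(0, v). That divergence is at most the χ² divergence, so the distance here is O(α⁴). Coupling coordinate by coordinate and using the Lipschitz bound,

$$\big|\mathbb EF(Z+\alpha s)-Nf(1+\alpha^2)\big|\le C\alpha^4N.\tag{3}$$

*Step 3: Chernoff's bound.* The Gaussian Poincaré inequality gives Var F(Z + αs) ≤ 2N. Apply (3) with α = a and α = (1 + ξ)a, and then (2):

$$F(y+\xi\theta_1)-F(y)\le a^2N(\tau\xi+\xi^2/2+Ca^2)+O_P(\sqrt N).$$

The logarithm of the probability in the lemma is at most this difference minus ξ(τ + ξ)a²N. Choose c₀ so that Ca² ≤ ξ²/8. ∎

### B.2. The True Model

We choose a > 0 small in terms of η and d, and then ε ∈ (0, 1/(2d)) small in terms of a, η and d. The requirements appear below.

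Let r ≥ 1 be the least power of two with r ≥ a²p²/(ε²n). By A3, r = o(p). Put l = ⌊p/r⌋ and let H_r be a Hadamard matrix of order r. Pad $H_r\otimes\mathbf 1_l\mathbf 1_l'$ with zeros to obtain a p × p matrix H. Set

$$A_1'=\dots=A_d'=aH/\sqrt n,\qquad \Sigma_0=I .$$

The matrix H has r nonzero singular values, all equal to l√r. Thus ‖A_i‖ ≤ ε, which gives A1 and A2 with K = 2. Also

$$\|\Phi_0\|\ge(1-o(1))\min(ap/\sqrt n,\ \varepsilon/\sqrt2).$$

The eigenvalues of Γ^{1/2} lie in [(1 + dε)⁻¹, (1 − dε)⁻¹]. In particular, 𝓡(O) ≤ 4a² ≤ η.

Write θ = √n Φ and θ₀ = √n Φ₀. All but o(N) entries of θ₀ equal ±a. Replace its zero entries by a to obtain θ₁, so that ‖θ₁ − θ₀‖_F = o(√N).

The nonzero singular values of θ₀ are equal, so $\|\theta_0\|\|\theta_0\|_*=\|\theta_0\|_F^2$. Whenever ρ > 0, it follows that

$$\langle\theta,\theta_0\rangle\ge\|\theta_0\|_F^2-\|\theta-\theta_0\|\,\|\theta_0\|_*=\rho\|\theta_0\|_F^2.\tag{4}$$

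### B.3. Part (a)

Put ξ = η/10, and suppose 𝓡 < ρ + ρ² − η. Then ρ ≥ 5ξ. Choose an integer multiple τ of ξ with ρ − 3ξ < τ ≤ ρ − 2ξ, so that τ + τ² ≥ ρ + ρ² − 9ξ. For small a and ε,

$$\|\theta\|_F^2/N\le\{(1+d\varepsilon)\sqrt{\mathcal R}+a\}^2\le\mathcal R+\xi\le\tau+\tau^2 .$$

By (4), ⟨θ, θ₁⟩ ≥ (τ + ξ)a²N for large n.

Let 𝓑_τ = {‖θ‖²_F ≤ (τ + τ²)N}. The event in (a) is thus covered by at most 1/ξ sets

$$\mathcal D_\tau=\mathcal B_\tau\cap\{\rho>0\}\cap\{\langle\theta,\theta_1\rangle\ge(\tau+\xi)a^2N\}.$$

Take Z from Lemma A.2 and put y = θ₁ + Z. On 𝓑_τ we have ‖h − (θ − θ₁)‖_F ≤ Cε√N for large n. On 𝓓_τ we also have ‖Φ − Φ₀‖ ≤ √d ε. Hence, with probability tending to one,

$$\ell\ge-\tfrac12\|\theta-y\|_F^2-C\varepsilon N\ \text{ on }\mathcal B_\tau,\qquad \ell\le-\tfrac12\|\theta-y\|_F^2+C\varepsilon N\ \text{ on }\mathcal D_\tau .$$

If Π(𝓑_τ) = 0 there is nothing to prove. Otherwise, let μ be the prior law of θ, restricted to 𝓑_τ and weighted by exp(−‖θ‖²_F/2). It is sign-symmetric by B1. For a ≤ c₀ξ, Lemma B.1 gives

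$$\Pi(\mathcal D_\tau\mid\mathcal Y)\le\frac{\int_{\mathcal D_\tau}e^\ell\,d\Pi}{\int_{\mathcal B_\tau}e^\ell\,d\Pi}\le\exp(2C\varepsilon N-\xi^2a^2N/4)$$

with probability tending to one. Taking ε < ξ²a²/(8C) proves (a).

### B.4. Part (b)

Apply Lemma A.3 with δ = η. Put b = β/16, and require a² ≤ b and √d ε ≤ c₁η. Then:

- ‖θ‖²_F ≤ bN implies 𝓡 ≤ 8(b + a²) ≤ β;
- 𝓡 ≥ η implies ‖θ‖_F ≤ 3‖h‖_F, and hence η‖h‖²_F/50 ≥ b‖θ‖²_F;
- ρ > 0 implies ‖Φ − Φ₀‖ ≤ c₁η.

By B2, with probability tending to one,

$$\Pi(\rho>0,\ \mathcal R\ge\eta\mid\mathcal Y)\le e^{-5\beta N+bN}\to0 .$$

The event {ρ > 2η, 𝓡 < η} is contained in the event of part (a). Therefore Π(ρ > 2η | 𝒴) → 0. ∎

## Appendix C. Proofs for the Corrected Prior

### C.1. Proof of Theorem 2

Let J be distributed as J₁, with law ν. Since R is geometric,

$$\Pi^\sharp=(1-e^{-p})\Pi+e^{-p}\,\Pi^\sharp*\nu .$$

Integrate e^ℓ against both sides and discard the first term on the right. This gives

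$$\int g(\Phi)\,\Pi^\sharp(d\Phi\mid\mathcal Y)\le e^p,\qquad g(\Phi)=\int e^{\ell(\Phi+J)-\ell(\Phi)}\,\nu(dJ).\tag{5}$$

We bound g from below. Fix Φ with σ = ‖M(Φ)‖ ≥ √(p/n). Put s = min(σ, 1) and Λ = log(1 + σ²), and note that Λ ≥ s²/2.

*Step 1: A favorable increment.* The map J ↦ (X′X)^{1/2}JS^{−1/2} preserves rank and changes the spectral norm by a factor in [1/κ, κ]. So there is a matrix $J_*=\alpha u_*v_*'$, with unit vectors $u_*,v_*$ and σ/κ ≤ α ≤ κσ, such that $M(\Phi+J_*)$ is M(Φ) with its leading singular component deleted. Thus

$$\ell(\Phi+J_*)-\ell(\Phi)=m\Lambda/2 .$$

Suppose J has rank one and $\|J-J_*\|\le s/(32\kappa)$. Then $M(\Phi+J)-M(\Phi+J_*)$ has rank at most two and nuclear norm at most s/16.

The gradient of log det(I + M′M) is 2M(I + M′M)⁻¹, whose spectral norm is at most min(1, 2‖M‖). Along the segment joining the two matrices, this is at most 4s. The log determinant therefore changes by at most s²/4 ≤ Λ/2, and

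$$\ell(\Phi+J)-\ell(\Phi)\ge m\Lambda/4.\tag{6}$$

*Step 2: Its probability.* Let γ = {96κ² max(1, σ)}⁻¹ and x = α√(n/p). The condition $\|J-J_*\|\le s/(32\kappa)$ holds if

$$\|u-u_*\|\le\gamma,\qquad\|v-v_*\|\le\gamma,\qquad x\le T\le(1+\gamma)x .$$

A cap of radius γ on the unit sphere of ℝ^j has probability at least (γ/3)^j. The last event has probability at least

$$\frac\gamma9\min(x,1/x)\ge\frac{\gamma}{9\kappa\sigma\sqrt n}.$$

Now log max(1, σ) ≤ Λ/2, and

$$\log(\sigma\sqrt n)\le\tfrac12\log(2n\Lambda)+\tfrac12\Lambda\le n\Lambda/32+2+\Lambda/2 .$$

Combining these bounds with (6) and n ≥ 8(d + 4)p,

$$\log g(\Phi)\ge\Lambda\Big(\frac m4-\frac{(d+1)p+2}2-\frac n{32}\Big)-C_dp\log\kappa\ge\frac{n\Lambda}8-C_dp\log\kappa .$$

*Step 3: Conclusion.* When σ < √(p/n), we have (1 + σ²)^{n/8} ≤ e^{p/8}. Together with (5), this proves (a).

For (b), Lemma A.1 with x = p allows us to take κ = C and gives ‖Φ̂ − Φ₀‖ ≤ C√(p/n). Since ‖Φ − Φ̂‖ ≤ κ‖M‖, Markov's inequality applied to (a) gives the contraction bound. The integrand in (a) is convex in Φ, so Jensen's inequality gives the bound for the posterior mean. ∎

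### C.2. Proof of Theorem 3

If L has rank r and ‖L‖ ≤ n, then

$$P\Big(\Big\|\sum_{i\le R}J_i-L\Big\|_F\le n^{-4}\Big)\ge\tfrac12n^{-Crp}.\tag{7}$$

Indeed, take R = r and approximate each singular component of L to within n⁻⁵, using the cap bound above.

**Part (a).** We may assume δ < 1. By (7) and the hypothesis, Π^♯(𝓡 ≤ β) ≥ e^{−o(N)} for every β > 0. Apply Lemma A.3 to Π^♯, and use Theorem 2(b) on the set {‖Φ − Φ₀‖ > c₁δ}.

**Part (b).** We first bound the model dimension and then the error, following the order of argument in Castillo, Schmidt-Hieber, and van der Vaart (2015).

Let 𝒢 be the event of Lemma A.1 with x = p + 100 log n, and put ω = √(x/n). Then ω log n → 0. Write Δ = Φ − Φ₀. By Theorem 2, we may restrict attention to U = {‖Δ‖ ≤ Cω}.

*Step 1: Comparison with known covariance.* We have ℓ(Φ) − ℓ(Φ₀) = −(m/2) log det(I + W), where

$$W=(E'E)^{-1/2}(\Delta'X'X\Delta-\Delta'X'E-E'X\Delta)(E'E)^{-1/2}.$$

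On 𝒢 and for Φ ∈ U, ‖W‖ ≤ Cω² and ‖W‖_F ≤ Cω‖Δ‖_F. Since log det(I + W) = tr W + O(‖W‖²_F),

$$\ell(\Phi)-\ell(\Phi_0)=\lambda(\Phi)+\langle D,\Delta\rangle+O(\omega n\|\Delta\|_F^2).\tag{8}$$

Here

$$G=X'E\Sigma_0^{-1},\qquad D=X'E\{m(E'E)^{-1}-\Sigma_0^{-1}\},$$

$$\lambda(\Phi)=\langle G,\Delta\rangle-\tfrac12\operatorname{tr}(\Delta'X'X\Delta\Sigma_0^{-1}).$$

The quantity e^{λ(Φ)} is the conditional likelihood ratio when Σ₀ is known, so it has expectation one.

*Step 2: Concentration of G and D.* Both matrices have mean zero. Reversing the sign of ε^t leaves E′E and the regressor at time t unchanged, so it reverses the sign of their tth summands.

Their squared Frobenius norms have expectation at most Cn⁴. For D, use

$$\|X'E(E'E)^{-1}\|_F^2\le\|X\|_F^2\operatorname{tr}(E'E)^{-1}$$

and Cauchy–Schwarz. The diagonal entries of (E′E)⁻¹ are bounded multiples of inverse χ²_{n−p+1} variables.

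The array [X, E] is a C-Lipschitz linear function of a standard Gaussian vector of dimension at most n². On 𝒢, as functions of that vector and with differences measured in Frobenius norm:

- X′E is C√n-Lipschitz and has spectral norm at most Cnω;
- m(E′E)⁻¹ − Σ₀⁻¹ is Cn^{−1/2}-Lipschitz and has spectral norm at most Cω.

Hence G and D/ω are C√n-Lipschitz on 𝒢. Extend them to the whole space with the same constant, by Kirszbraun's theorem. The extensions also have second moments O(n⁴). Since P(𝒢ᶜ) ≤ 2n⁻¹⁰⁰, Cauchy–Schwarz shows that their means have Frobenius norm at most one for large n. Gaussian concentration now gives, for fixed Δ and z ≥ 1,

$$P\big(\mathcal G,\ |\langle G,\Delta\rangle|+\omega^{-1}|\langle D,\Delta\rangle|>C\sqrt{nz}\,\|\Delta\|_F\big)\le4e^{-z}.$$

*Step 3: Uniform bounds.* Let 𝓜_k consist of the Φ ∈ U that can be written as B + L, where B has s nonzero entries, all at most n² in absolute value, and 1 + s + p rank L ≤ k. Then ‖L‖_F ≤ n⁴. Discretizing B and the singular components of L gives an n⁻³-net of 𝓜_k with at most n^{Ck} points.

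By a union bound, with probability tending to one, for all k ≥ 1 and Φ ∈ 𝓜_k,

$$|\langle G,\Delta\rangle|+\omega^{-1}|\langle D,\Delta\rangle|\le C\sqrt{nk\log n}\,\|\Delta\|_F+Ck\log n .$$

With (8), this yields

$$\ell(\Phi)-\ell(\Phi_0)\le-cn\|\Delta\|_F^2+Ck\log n.\tag{9}$$

If the left side of (9) is positive, then n‖Δ‖²_F ≤ Ck log n. In that case the last two terms of (8) total at most Cωk log n ≤ k/2. Therefore, on 𝓜_k,

$$e^{\ell(\Phi)-\ell(\Phi_0)}\le1+e^{\lambda(\Phi)+k/2}.\tag{10}$$

*Step 4: The posterior.* Put k₀ = 1 + s₀ + pr₀ ≤ 3N. For large n, ‖L₀‖ ≤ n. By (7) and the form of Π,

$$\Pi^\sharp(\|\Delta\|_F\le n^{-3})\ge n^{-Ck_0}.$$

By (8), the denominator ∫e^{ℓ−ℓ(Φ₀)}dΠ^♯ is at least n^{−Ck₀} on 𝒢.

Under the prior, the random variable k = 1 + s + pR satisfies E e^{3k/4} ≤ C. Let k₁ = C₁k₀ log n, and split the numerator over U into three parts.

1. *Some entry of B exceeds n² in absolute value.* This has prior probability at most 2Ne^{−n⁴/2}. Since ℓ − ℓ(Φ₀) ≤ −ℓ(Φ₀) ≤ n² on 𝒢, this part is negligible.
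2. *The entries are at most n² and k > k₁.* By (10), this part is bounded by a random variable whose expectation is at most Ce^{−k₁/4}.
3. *The entries are at most n², k ≤ k₁, and n‖Δ‖²_F > C₂k₁ log n.* For large C₂, (9) bounds this part by e^{−k₁}.

For large C₁, each part divided by the denominator tends to zero in probability. ∎
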